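# The Optimal Noise Gain of Rate-Limited Integral Action against Matched, Lipschitz Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a magnitude- and rate-limited command can reject a matched disturbance when the measurement carries bounded noise of unknown size. Consider a scalar error channel with known input gain, disturbance rate bound $L$, command rate limit $R>L$, and a magnitude limit exceeding the disturbance bound. The infimum, over all causal controllers, of the asymptotic gain from noise to error is exactly $(R+3L)/(R-L)$. An explicit integral action, with sampling gaps tending to zero, comes arbitrarily close from every initial state. If the input gain is only known to lie in an interval, deterministic controllers stay a fixed distance above this constant, at least when $R\neq(3+2\sqrt2)L$. A vanishing random probe removes that gap almost surely for every nonzero input gain, provided the disturbance and noise do not depend on the probe. The same constant is approached locally in model reference tracking for single-input nonlinear systems with unknown matched parameters.

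## 1. Introduction

Model reference adaptive control (MRAC) [2] compensates for constant unknown parameters, and disturbance observer-based control [3] cancels time-varying terms. Chen and Woolsey [1] combine the two through a magnitude- and rate-limited integral action. They observe that, when the input gain is uncertain, fast motion of the command makes the disturbance harder to estimate. Their tracking bound assumes noise-free measurements and an integrator that eventually stays unsaturated. Their discussion raises two questions. What is the best accuracy that a given rate limit permits? Does an unknown input gain really reduce it?

Sliding mode control gives the order of the answer to the first question. Switching the derivative of the input can reject Lipschitz disturbances exactly [4]. Homogeneous designs have errors of order $N$ under noise of size $N$, and of order $h^2$ under sampling with period $h$ [5]. Optimal accuracies under noise-free sampling are studied in [6, 7]. With noise, exact constants are known for estimation. Seeber and Haimovich [9] showed that the optimal error of an exact differentiator is $2\sqrt{2NL}$, and they treat higher orders in [10]. Limiting the rate of the differentiator's output to any value above $L$ leaves this error unchanged [11]. To our knowledge, the corresponding constant for feedback control has not been determined.

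This paper shows that, for a scalar error channel with known input gain, the optimal noise gain is
$$
\gamma^*=\frac{R+3L}{R-L}.
$$
Unlike the estimation error, it depends on the rate limit. The lower bound disguises noise as a disturbance, as in [8, 9], and repeats the deception, as in [7]. The matching controller uses the finite-difference bounds of [9] to compare the worst overshoot at all noise levels at once. It never selects an estimate of the disturbance or of the noise level.

The answer to the second question depends on whether the controller may randomize. In some worst-case problems, deterministic adaptation is optimal [12] and probing is unnecessary [13]. Here we show that, for $R\ne(3+2\sqrt2)L$, any interval of gain uncertainty strictly raises the deterministic optimum. Random probing restores $\gamma^*$ against disturbances and noise that do not depend on the probe. The tools for that last step are known: identification under arbitrary noise by random inputs [14] and hysteresis switching [15].

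Section 2 describes the system and the performance measure. Section 3 proves the lower bound. The integral action is designed in Section 4 and analyzed in Section 5. Section 6 treats the unknown input gain, and Section 7 gives local results for the full nonlinear system. Section 8 presents an example, Section 9 discusses a design parameter, and Section 10 concludes.

## 2. System description and the performance measure

Consider the single-input system and reference model of [1], with the nonlinearities collected into one vector $\phi$:
$$
\dot x=Ax+b\Lambda\big(\theta^T\phi(x)+u+d\big),\qquad \dot x_r=A_rx_r+b\Lambda_r r,\qquad e=x-x_r. \tag{1}
$$
The constants $A,\theta,\Lambda$ are unknown, $b\ne0$ is known, and $A_r$ is Hurwitz. We assume the matching conditions $A_r=A+b\Lambda k_x^T$ and $\Lambda_r=\Lambda k_r$.

Let $A_r^TP+PA_r=-Q$, with $P$ and $Q$ positive definite. Put $c=Pb/(b^TPb)$ and $\sigma=c^Te$. Up to scale, $\sigma$ is the error that drives MRAC adaptation. If the state is measured as $x+\eta$, then, with $n=c^T\eta$, we obtain the *error channel*
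$$
\dot\sigma=\Lambda(u+w),\qquad y=\sigma+n. \tag{2}
$$
The *lumped disturbance* is $w=w_r(t)+\Delta(t,e)$, where
$$
w_r=d+\theta^T\phi(x_r)-k_x^Tx_r-k_rr,\qquad 
\Delta=\theta^T\big(\phi(x_r+e)-\phi(x_r)\big)+c^TAe/\Lambda .
$$
Sections 3–6 study (2) with $w$ a given function of time. Section 7 restores its dependence on the state.

**Assumption 1.** Constants $0<D<U$, $0<L<R$ and $\bar N>0$ are known. The signal $w$ is $L$-Lipschitz and satisfies $|w|\le D$. The noise $n$ is bounded and measurable, with $\limsup_{t\to\infty}|n(t)|<\bar N$.

The cap $\bar N$ is arbitrary. The actual noise level is unknown.

A *controller* is any causal map from $y$ to $u$ such that $|u|\le U$, $u$ is $R$-Lipschitz, and the closed loop has a unique solution on every interval $[0,t]$. Thus the limits apply to the whole command. A *randomized* controller also depends on a random seed. In that case $w$ and $n$ do not depend on the seed, and guarantees are understood almost surely.

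A controller has *noise gain* $\gamma$ if
$$
\limsup_{t\to\infty}|\sigma(t)|\le\gamma\,\limsup_{t\to\infty}|n(t)| \tag{3}
$$
for every $\sigma(0)$ and all $w,n$ satisfying Assumption 1. It is *exact* if $\sigma\to0$ whenever $n$ vanishes after a finite time. Any finite noise gain implies exactness. Throughout,
$$
\rho=\frac{R+L}{R-L},\qquad \gamma^*=2\rho-1,\qquad v_\pm=\max\{\pm v,0\}.
$$

## 3. A limit imposed by exact rejection

An exact controller must follow any disturbance that explains the data without noise. Noise can therefore lead it in the wrong direction, and the rate limit then delays its recovery.

**Theorem 1.** *Let $\Lambda>0$, and consider any exact controller for (2), deterministic or randomized. For every $0<N\le\Lambda D^2/(2\rho^2L)$, there are an admissible $w$ and a noise with $|n|\le N$ such that*
$$
\limsup_{t\to\infty}|\sigma(t)|\ge\gamma^*N .
$$
*In particular, no controller has noise gain below $\gamma^*$, even if it knows $\Lambda$.*

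*Proof.* Put
$$
\ell=N/\Lambda,\qquad T=\sqrt{2\ell/L},\qquad s^*=(\rho-1)T=\frac{2LT}{R-L}.
$$
The bound on $N$ says that $L\rho T\le D$. Let $w_0$ be the periodic signal that is zero on $[-2\rho T,0]$, has slope $-L$ on $[0,T]$, and has slope $L$ on $[T,2T]$. We alternate two phases.

*Quiet phase.* After any finite history, set $n=0$, steer $w$ to zero at rate $L$, wait until $w_0=0$, and then let $w=w_0$. If this phase continued forever, the resulting error $\sigma_0$ would tend to zero. Since $\dot\sigma_0$ is Lipschitz, Barbalat's lemma also gives $\dot\sigma_0\to0$. Given $\varepsilon>0$, we can therefore move the time origin to a late period so that
$$
w=w_0,\qquad |\sigma_0|\le\varepsilon,\qquad|\dot\sigma_0|\le\varepsilon\qquad\text{on }[-2\rho T,\infty). \tag{4}
$$
For a randomized controller, a deterministic choice of origin makes (4) hold with probability at least $1-\varepsilon$.

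*Attack.* Replace the quiet phase on $[-2\rho T,\rho T]$ as follows. On $[-2\rho T,0]$, let $w$ be a symmetric triangular pulse with integral $-\ell$. Such a pulse is admissible for any integral of magnitude at most $\rho^2\ell$. On $[0,\rho T]$, let $w=Lt$.

Define $g(t)=\int_{-2\rho T}^t(w-w_0)$. Then $g=-\ell+Lt^2$ on $[0,T]$, and $|g|\le\ell$ up to time $T$. Take $n=-\Lambda g$ up to time $T$, and $n=-N$ on $[T,\rho T]$.

Up to time $T$, the signals $y$ and $u$ are those of the quiet phase, and $\sigma=\sigma_0+\Lambda g$. Afterwards, $\ddot\sigma\ge-\Lambda(R-L)$. Hence, for $0\le s\le s^*$,
$$
\sigma(T+s)\ge\Lambda\big(\ell+F(s)\big)-\varepsilon(1+s),\qquad F(s)=2LTs-\tfrac12(R-L)s^2. \tag{5}
$$
The function $F$ increases on $[0,s^*]$ to the value
$$
F^*=\tfrac12(R-L)(s^*)^2=2(\rho-1)\ell .
$$
Thus $\sigma(\rho T)\ge\gamma^*N-\varepsilon(1+s^*)$.

Use $\varepsilon=2^{-j}$ in the $j$th round. This proves the deterministic claim, and the Borel–Cantelli lemma gives the randomized one. ∎

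## 4. Design of the integral action

Suppose $\Lambda$ lies in a known interval $\mathcal I=[\lambda_-,\lambda_+]\subset(0,\infty)$, possibly a single point. Define
$$
a=\lambda_-(R-L),\qquad \bar a=\lambda_+(R+L),\qquad M=\bar a-a,
$$
$$
\gamma_{\mathcal I}=1+\frac{2M}{a}=2\rho\,\frac{\lambda_+}{\lambda_-}-1 .
$$
For a known gain, $\gamma_{\mathcal I}=\gamma^*$. Given $\gamma>\gamma_{\mathcal I}$, choose $\beta\in(0,a/2)$ with
$$
\frac{2M}{a-2\beta}<\gamma-1, \tag{6}
$$
and introduce the increasing function
$$
\psi(v)=\frac{v_+^2}{2(a-\beta)}-\frac{v_-^2}{2\beta}.
$$
For $v>0$, it slightly overestimates the distance needed to stop from velocity $v$.

Take sampling times $0=t_0<t_1<\cdots$ tending to infinity, with gaps $h_k=t_{k+1}-t_k\le\bar h$. Set the window length to $T_w=2\sqrt{2\bar N/M}+\bar h$. For each $j<k$ with lag $\tau=t_k-t_j\le T_w$, let
$$
\mu_{jk}=u(t_k)-\frac1\tau\int_{t_j}^{t_k}u\,dt .
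$$
For a trial noise level $\nu$, define
$$
\bar v_k(\nu)=\min_j\left\{\frac{y(t_k)-y(t_j)+2\nu}{\tau}+\max_{\lambda\in\mathcal I}\lambda\Big(\mu_{jk}+\frac{L\tau}2\Big)\right\}.
$$
The proposed integral action on $[t_k,t_{k+1})$ is
$$
S_k=y(t_k)+\max_{0\le\nu\le\bar N}\Big\{\psi\big(\bar v_k(\nu)\big)-(\gamma-1)\nu\Big\},\qquad
\dot u=\begin{cases}-R,&S_k>0,\\ \phantom{-}R,&S_k\le0.\end{cases} \tag{7}
$$
Integration stops whenever it would take $u$ outside $[-U,U]$. The command is held constant until the first sampling time $t_k\ge T_w$.

Call a sample $t_k\ge T_w$ *$(N,h)$-regular* if $|n|\le N\le\bar N$ on $[t_k-T_w,t_k]$ and all sampling gaps within $[t_k-T_w,t_{k+1}]$ are at most $h$.

**Lemma 1.** *At an $(N,h)$-regular sample, $v=\dot\sigma(t_k)$ satisfies*
$$
v\le\bar v_k(N),\qquad \bar v_k(\nu)-v\le2\sqrt{M(\nu+N)}+\tfrac12Mh\quad\text{for all }\nu\in[0,\bar N].
$$

*Proof.* Averaging (2) over $[t_j,t_k]$ gives
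$$
v=\frac{\sigma(t_k)-\sigma(t_j)}{\tau}+\Lambda(\mu_{jk}+\omega),\qquad|\omega|\le\frac{L\tau}2,\qquad|\mu_{jk}|\le\frac{R\tau}2 .
$$
The first inequality follows. For $\lambda\in\mathcal I$ we have $|\lambda-\Lambda|R+(\lambda+\Lambda)L\le M$. Therefore every available lag satisfies
$$
\bar v_k(\nu)-v\le\frac{2(\nu+N)}\tau+\frac{M\tau}2 .
$$
Let $\tau^*=2\sqrt{(\nu+N)/M}$. Since $\tau^*\le T_w-\bar h$, some available lag lies in $(\tau^*,\tau^*+h]$. That lag gives the second inequality. ∎

The second inequality holds even when the trial level $\nu$ is wrong. This allows the single number $S_k$ to detect an impending overshoot in either direction. Define
$$
\psi_0(v)=\frac{v_+^2}{2a}-\frac{v_-^2}{\beta}.
$$

**Lemma 2.** *There is a constant $C$, depending only on $a,\bar a,\beta,\gamma$, with the following property. If $t_k$ is $(N,h)$-regular and $E=\gamma N+Ch^2$, then throughout $[t_k,t_{k+1}]$,*
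$$
\sigma+\psi_0(\dot\sigma)-E\;\le\;S_k\;\le\;\sigma-\psi_0(-\dot\sigma)+E. \tag{8}
$$

*Proof.* We first show that, for all real $v$ and $v'$,
$$
\psi(v)+\psi(v')\le\frac{(v+v')_+^2}{2(a-2\beta)}. \tag{9}
$$
This is immediate when $v$ and $v'$ have the same sign. If $v\ge0>v'$, then $v\le(v+v')_++|v'|$, and the Cauchy–Schwarz inequality gives
$$
\frac{v^2}{a-\beta}\le\frac{(v+v')_+^2}{a-2\beta}+\frac{v'^2}{\beta}.
$$
This proves (9).

Now write $\sigma_k=\sigma(t_k)$ and $v=\dot\sigma(t_k)$. Taking $\nu=N$ in (7) and using Lemma 1 yields
$$
S_k\ge\sigma_k+\psi(v)-\gamma N .
$$
For arbitrary $\nu$, inequality (9) and Lemma 1 give
$$
\psi(\bar v_k(\nu))+\psi(-v)\le\frac{\big(2\sqrt{M(\nu+N)}+Mh/2\big)^2}{2(a-2\beta)}\le(\gamma-1)(\nu+N)+C_1h^2 .
$$
The last step uses (6) and Young's inequality. The term $(\gamma-1)\nu$ cancels in (7), so
$$
S_k\le\sigma_k-\psi(-v)+\gamma N+C_1h^2 .
$$

It remains to pass between samples. We have $|\ddot\sigma|\le\bar a$, the derivative of $\psi_0$ grows linearly, and $\psi(v)-\psi_0(v)\ge c_0v^2$ for some $c_0>0$. For $t\in[t_k,t_{k+1}]$ and either sign, it follows that
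$$
\pm\sigma(t)+\psi_0(\pm\dot\sigma(t))\le\pm\sigma_k+\psi_0(\pm v)+C_2(h|v|+h^2)\le\pm\sigma_k+\psi(\pm v)+C_3h^2 .
$$
Take $C=C_1+C_3$. ∎

## 5. Performance analysis

Define the error bounds that account for stopping distance:
$$
B_\pm=\pm\sigma+\frac{(\pm\dot\sigma)_+^2}{2a},\qquad B=\max\{B_+,B_-\}.
$$
Note that $|\sigma|\le B$ and $\dot\sigma^2\le4aB$.

**Theorem 2.** *Let Assumption 1 hold, $\Lambda\in\mathcal I$ and $\gamma>\gamma_{\mathcal I}$. For every $\sigma(0)$ and every $u(0)\in[-U,U]$, the law (7) guarantees*
$$
\limsup_{t\to\infty}|\sigma|\le\gamma\limsup_{t\to\infty}|n|+C\Big(\limsup_{k\to\infty}h_k\Big)^2. \tag{10}
$$
*More precisely, suppose (7) is used from a sample $t_k$ onward. As long as the samples are $(N,h)$-regular, the following hold with $E=\gamma N+Ch^2$:*

1. *$B(t)\le\max\{B(t_k),E\}$.*
2. *For each $\varepsilon>0$, one has $B\le E+\varepsilon$ after a delay bounded in terms of $B(t_k)$, $\varepsilon$ and the design constants.*

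*Proof.* Write $v=\dot\sigma$ and $v_0=\lambda_-(U-D)$. If $\sigma+\psi_0(v)>E$, then the current switching value in (7) is positive, by (8). If also $v>-v_0$, then $u>-U$, so $\dot u=-R$. Thus, almost everywhere,
$$
\sigma+\psi_0(v)>E\ \text{ and }\ v>-v_0\quad\Longrightarrow\quad\dot v\le-a. \tag{11}
$$

Suppose $B_+>E$. If $v>0$, then (11) gives $\dot B_+=v(1+\dot v/a)\le0$. If $v\le0$, then $\dot B_+=v\le0$. Hence $\max\{B_+,E\}$ is nonincreasing.

Next let $v_1=\min\{v_0,\sqrt{\beta\varepsilon}\}$. While $B_+>E+\varepsilon$, the premise of (11) holds whenever $v>-v_1$. Therefore $v\le-v_1$ after a delay of at most $(|v(t_k)|+v_1)/a$, and $v$ cannot rise above that level. From then on $\dot B_+\le-v_1$, until $B_+\le E+\varepsilon$.

The upper inequality in (8) gives the same conclusions for $B_-$. This proves statements 1 and 2. Finally, all late samples are $(N,h)$-regular for any $N\in(\limsup|n|,\bar N]$ and any $h>\limsup h_k$. This gives (10). ∎

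Take $\mathcal I=\{\Lambda\}$ and $h_k\to0$. Theorems 1 and 2 then give the main result.

**Corollary 1.** *Under Assumption 1, with $\Lambda>0$ known, the infimum of the noise gains of all controllers for (2) is $(R+3L)/(R-L)$.*

The proof of Theorem 2 concerns a single trajectory and uses only the limits on the past command. We may therefore switch to (7) at any sample, and apply the theorem to any realized $w$ that obeys Assumption 1.

## 6. An input gain tradeoff

To perform nearly optimally in the attack of Theorem 1, a controller must brake at almost the full rate. If the true gain is slightly larger, that braking can hide a large velocity in the opposite direction. The next theorem shows that no deterministic adaptation rule avoids this difficulty.

**Theorem 3.** *Let Assumption 1 hold and suppose $R\ne(3+2\sqrt2)L$. For every interval $\mathcal I\subset(0,\infty)$ of positive length, there is $\gamma_1>\gamma^*$ such that no deterministic controller has a noise gain below $\gamma_1$ for every $\Lambda\in\mathcal I$.*

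*Proof.* **Step 1: constants.** Take $\Lambda_1$ and $\Lambda_2=\kappa\Lambda_1$ in $\mathcal I$, with $\kappa>1$. For $\ell>0$, define $T,s^*,w_0,F,F^*$ as in Theorem 1, and put
$$
N_1=\Lambda_1\ell,\qquad N_2=\tfrac12(\Lambda_1+\rho\Lambda_2)F^*,\qquad\gamma_2=\frac{2\rho(1+\rho)}{\rho+1/\kappa}-1>\gamma^* .
$$
As $\kappa\to1$, the ratio $N_2/N_1=(\rho-1)(1+\rho\kappa)$ tends to $\rho^2-1$. By the hypothesis on $R$, this limit is not $1$. We can thus fix $\kappa$ near $1$ and label the two indices "lo" and "hi" so that
$$
N_{\rm lo}+(\kappa-1)\gamma_2N_{\rm hi}<N_{\rm hi}. \tag{12}
$$
Fix $\ell$ so small that $N_{\rm hi}<\bar N$ and $L\rho^2T\le D$.

Start from $\sigma=0$, and let $X$ be the integral of $u+w$ from the initial time. A disturbance $w$, a record $y$, and the controller's response $u$ form a closed-loop run for both gains. For gain $\Lambda_i$, the error is $\Lambda_iX$ and the noise is $n_i=y-\Lambda_iX$.

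**Step 2: one of two attacks succeeds.** We find $\gamma_1\in(\gamma^*,\gamma_2)$ and levels $N_i'<\bar N$, still satisfying (12) and independent of the controller, with the following property.

> If the controller is exact for both gains, any finite history can be continued by a quiet phase with $n_{\rm lo}=0$ and then an attack of some type $i\in\{1,2\}$. During the attack $|n_i|\le N_i'$, and at its end $\Lambda_i|X|\ge\gamma_1N_i'$.

Let $\delta>0$ be small. The constants in the $O(\cdot)$ terms below do not depend on the controller or the history. As in (4), choose the time origin so that the quiet solution satisfies $|X_0|,|\dot X_0|\le\delta^2$ on $[-2\rho T,\infty)$.

Attack 1 uses the disturbance from Theorem 1. It keeps the quiet record $y$ up to time $T$ and uses $n_1=-N_1$ on $(T,\rho T]$. Call the result $X_1$. Then $|n_1|\le N_1+O(\delta^2)$. If $X_1(\rho T)\ge(\gamma^*+\delta)\ell$, we use this attack.

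Otherwise, consider on $[0,s^*]$ the function
$$
f(s)=X_1(T+s)-X_1(T)-\dot X_1(T)s+\tfrac12(R-L)s^2 .
$$
It satisfies $f(0)=f'(0)=0$, $0\le f''\le2R$ and $f(s^*)=O(\delta)$. Thus $f$ is nondecreasing and $(f')^2\le4Rf$. It follows that
$$
X_1(T+s)=\ell+F(s)+O(\delta),\qquad\dot X_1(T+s)=F'(s)+O(\sqrt\delta). \tag{13}
$$

In this case we use attack 2 instead. It presents the same record $y$ up to time $\rho T$, so the deterministic controller produces the same $u$. Its triangular pulse has integral $\ell_2=N_2/\Lambda_2\le\rho^2\ell$, and its disturbance is $w=-Lt$ on $[0,\rho^2T]$. Call the result $X_2$.

Up to time $T$ we have $|n_2|\le N_2+O(\delta^2)$. On $[0,\rho T]$ we have $X_2=X_1+\ell+\ell_2-Lt^2$. By (13), for $0<s\le s^*$,
$$
X_2(T+s)=\ell_2-\tfrac12(R+L)s^2+O(\delta),
$$
$$
n_2(T+s)=\Lambda_1F(s)+\tfrac12\Lambda_2(R+L)s^2-N_2+O(\delta).
$$
The main term in $n_2$ increases from $-N_2$ to $N_2$, so $|n_2|\le N_2+O(\delta)$. Also, $\dot X_2(\rho T)=-(R+L)s^*+O(\sqrt\delta)$.

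On the remaining interval, of length $\rho s^*$, set $n_2=0$. Since $\ddot X_2\le R-L$,
$$
\Lambda_2X_2(\rho^2T)\le\Lambda_2(\ell_2-\rho F^*-\rho^2F^*)+O(\sqrt\delta)=-\gamma_2N_2+O(\sqrt\delta).
$$
For sufficiently small $\delta$, the stated property holds with $\gamma_1=\gamma^*+\delta/2$, $N_1'=N_1+O(\delta^2)$ and $N_2'=N_2+O(\delta)$.

**Step 3: one gain fails infinitely often.** Suppose a controller has noise gain below $\gamma_1$ for both gains. Repeated use of Step 2 cannot produce only attacks of type lo, since that would violate (3) for $\Lambda_{\rm lo}$. From any history, an attack of type hi is therefore eventually selected.

Start with $\Lambda_{\rm hi}|X|<\gamma_1N'_{\rm hi}$. Repeat Step 2, and stop at the first instant when equality holds. This occurs no later than the end of the first attack of type hi. During that attack, $|n_{\rm hi}|\le N'_{\rm hi}$. Before it, (12) gives
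$$
|n_{\rm hi}|\le|n_{\rm lo}|+(\Lambda_2-\Lambda_1)|X|\le N'_{\rm lo}+(\kappa-1)\gamma_1N'_{\rm hi}\le N'_{\rm hi}.
$$
Now run a quiet phase with $n_{\rm hi}=0$ for at least one time unit, until $\Lambda_{\rm hi}|X|<\gamma_1N'_{\rm hi}$, and start again.

The resulting run has $|n_{\rm hi}|\le N'_{\rm hi}$ at all times, while its error reaches $\gamma_1N'_{\rm hi}$ at arbitrarily late times. This contradicts (3). ∎

Randomization removes the obstruction.

**Theorem 4.** *Under Assumption 1, for every $\gamma>\gamma^*$ there is one randomized controller that has noise gain $\gamma$, almost surely, for every $\Lambda\ne0$. It needs neither the sign of $\Lambda$ nor bounds on its magnitude.*

*Proof.* Choose $\varepsilon>0$ such that $U'=U-\varepsilon>D$, $R'=R-\varepsilon>L$, and
$$
2(1+\varepsilon)^2\frac{R'+L}{R'-L}-1<\gamma. \tag{14}
$$
Let $h_k=\bar h(k+1)^{-1/5}$ with $\bar h\le1$, and let $p_k=\varepsilon h_k^2/20$. Draw independent uniform signs $\xi_k$. On $[t_k,t_{k+1}]$, apply
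$$
u=u_0+\dot q,\qquad q(t)=\xi_kp_k\sin^2\frac{\pi(t-t_k)}{h_k}.
$$
The signal $u_0$ will be generated by (7), with limits $U',R'$ and with $u_0$ in place of $u$. Since $|\dot q|,|\ddot q|\le\varepsilon$, the total command respects both limits.

The variable $z=\sigma-\Lambda q$ satisfies $\dot z=\Lambda(u_0+w)$ and equals $\sigma$ at each $t_k$. The samples used by (7) are thus noisy samples of $z$. One additional sample per interval gives
$$
Y_k=y(t_k+h_k/2)-y(t_k)=\Lambda\xi_kp_k+Z_k. \tag{15}
$$
Here $Z_k$ is determined by $\xi_0,\dots,\xi_{k-1}$ and is bounded by $|\Lambda|(U+D)+2\sup|n|$. Define
$$
H_k=\sum_{j\le k}p_j^2,\qquad\hat\Lambda_k=\frac1{H_k}\sum_{j\le k}\xi_jp_jY_j .
$$
We have $H_k\to\infty$ and $\sum_jp_j^2/H_j^2\le2/H_0$. The martingale $\sum_{j\le k}\xi_jp_jZ_j/H_j$ is therefore bounded in mean square and converges almost surely. Kronecker's lemma gives $\hat\Lambda_k\to\Lambda$.

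Let $\mathcal J=[(1+\varepsilon)^{-1},1+\varepsilon]$. Maintain a nominal gain $\lambda\ne0$, and replace it by $\hat\Lambda_k$ at time $t_{k+1}$ whenever $\hat\Lambda_k\ne0$ and $\hat\Lambda_k/\lambda\notin\mathcal J$. Run (7) on the measurement $\operatorname{sgn}(\lambda)y$, with interval $|\lambda|\mathcal J$ and with $\beta$ proportional to $|\lambda|$. This design is possible by (14).

Because $\hat\Lambda_k$ has a nonzero limit, the replacements stop, and the final value satisfies $\Lambda/\lambda\in\mathcal J$. Theorem 2 then applies to $\operatorname{sgn}(\Lambda)z$. Since $h_k\to0$ and $q\to0$, it gives (3). ∎

## 7. Model reference tracking

We return to (1). The plant may be unstable and the whole command is limited, so the result is local.

**Assumption 2.** The function $\phi$ is continuously differentiable, and $r$ is bounded and piecewise continuous. The parameters $(A,\theta,\Lambda)$ lie in a known compact set, with $\Lambda$ in a compact interval $\mathcal I_0\subset(0,\infty)$. The signal $w_r$ is $L$-Lipschitz and satisfies $|w_r|\le D$, where $0<L<R$ and $0<D<U$.

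The last condition says that the ideal tracking command $-w_r$ lies strictly within the actuator limits.

**Theorem 5.** *Let Assumption 2 hold.*

*(a) For every $\gamma>\gamma^*$, there are $\varrho>0$ and a randomized controller such that, whenever $\|e(0)\|$, $|u(0)+w_r(0)|$ and $\sup|n|$ are at most $\varrho$, almost surely*
$$
\limsup|\sigma|\le\gamma\limsup|n|,\qquad\limsup\|e\|\le K\gamma\limsup|n|. \tag{16}
$$
*The constant $K$ depends only on $A_r,b,P$. If $\gamma>\gamma_{\mathcal I_0}$, and in particular if $\Lambda$ is known, the controller can be deterministic.*

*(b) For any one such plant and any $\varrho>0$, no deterministic controller guarantees the first inequality in (16) with $\gamma<\gamma^*$. This holds even if it knows the plant and uses the full measurement $x+\eta$.*

*Proof.* Let $\Pi=\mathrm{Id}-bc^T$. The error dynamics give
$$
\dot e=\Pi A_re+b\dot\sigma. \tag{17}
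$$
The variable $\zeta=\Pi e=e-b\sigma$ satisfies $\zeta^TPb=0$, and hence
$$
\frac d{dt}\,\zeta^TP\zeta=-\zeta^TQ\zeta+2\sigma\,\zeta^TPA_rb .
$$
Consequently, for some $K$,
$$
\|e(t)\|\le K\Big(\|e(0)\|+\sup_{[0,t]}|\sigma|\Big),\qquad\limsup\|e\|\le K\limsup|\sigma|. \tag{18}
$$
The signals $x_r$ and $\dot x_r$ are bounded, and the Jacobian of $\phi$ is uniformly continuous on compact sets. Along any curve satisfying (17), it follows that
$$
|\Delta|+\Big|\frac d{dt}\Delta(t,e(t))\Big|\to0\qquad\text{as }\|e\|+|\dot\sigma|\to0, \tag{19}
$$
uniformly in time and in the parameters.

*Part (a).* Choose $D'\in(D,U)$ and $L'\in(L,R)$ with $(R+3L')/(R-L')<\gamma$. Use the controller of Theorem 4 for the bounds $D',L'$, with $\bar h=\sqrt{\bar N}$ and $\varrho=\bar N/2$. Here $\bar N\le1$ will be chosen small. Project $\hat\Lambda_k$ onto $\mathcal I_0$, and start with $\lambda\in\mathcal I_0$.

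By (19), $w$ obeys the bounds $D',L'$ as long as $\|e\|+|\dot\sigma|\le\varrho_1$, for some $\varrho_1>0$ independent of $\bar N$. We work on the maximal interval where this holds.

Put $J=|z|+\dot z^2$, and apply Theorem 2 with $N=h^2=\bar N$. There is a constant $K_1$, independent of $\bar N$, with two properties:

- While a fixed gain interval containing $\Lambda$ is in use from $t_k$, one has $J(t)\le K_1(J(t_k)+\bar N)$.
- If $\mathcal I_0$ is used, with a fixed design gain above its threshold, and $J(t_k)\le1$, then $J\le K_1\bar N$ after a known delay $T_c$.

Hold $u_0$ until the windows for all these intervals are filled. This takes time $O(\sqrt{\bar N})$ and leaves $J=O(\bar N)$. Then alternate between two modes, starting with the first:

1. **Robust mode.** Use $\mathcal I_0$ until the first sample at least $T_c$ later.
2. **Adaptive mode.** Use $\lambda\mathcal J$ until a sample has $|y(t_k)|>K_2\bar N$, where $K_2=K_1(K_1+1)+1$.

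Probing and estimation continue in both modes.

Each adaptive mode starts with $J\le K_1\bar N$. During the mode, $\ddot z$ is bounded independently of $\bar N$, and $|z(t_k)|\le(K_2+1)\bar N$ at all samples before the exit. These facts give $\dot z=O(\sqrt{\bar N})$, even if $\lambda$ is wrong. For the first $3\sqrt{\bar N}$ time units, use the bound on $\ddot z$. At a later time $t$, apply the mean value theorem to one sample in $[t-3\sqrt{\bar N},t-2\sqrt{\bar N}]$ and one in $[t-\sqrt{\bar N},t)$, and then use the bound on $\ddot z$.

Thus $J=O(\bar N)$ in every adaptive mode, and hence in every robust mode, with constants that do not grow from cycle to cycle. By (18), $\|e\|+|\dot\sigma|=O(\sqrt{\bar N})$. For small $\bar N$, the conditions $J\le1$ and $\|e\|+|\dot\sigma|\le\varrho_1$ therefore hold for all time and all signs $\xi_k$.

Next we check identification, since $w$ now depends on the probe. Given the earlier signs, the two runs with $\xi_k=\pm1$ agree at $t_k$, and their inputs differ by $O(h_k)$ on $[t_k,t_{k+1}]$. By Gronwall's inequality, their states, and hence their values of $w$, differ by $O(h_k^2)$. Their values of $Y_k$ thus differ by $2\Lambda p_k+O(h_k^3)$. Equation (15) becomes
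$$
Y_k=\big(\Lambda+O(h_k)\big)\xi_kp_k+Z_k,
$$
where $Z_k$, the average of the two values, is bounded and determined by the earlier signs. The argument of Theorem 4 again gives $\hat\Lambda_k\to\Lambda$, and $\lambda$ is eventually constant with $\Lambda\in\lambda\mathcal J$.

An adaptive mode that begins after this time satisfies $J\le K_1(K_1+1)\bar N$, so it never ends. Hence the controller eventually remains in adaptive mode, and Theorem 2 and (18) give (16).

For the deterministic statement, choose $L'$ close enough to $L$ that (7) can be designed for $\mathcal I_0$ with gain $\gamma$. Omit the probe and remain in robust mode.

*Part (b).* Choosing $w_r$ is equivalent to choosing $d$. Start with $e(0)=0$ and $u(0)=w_r(0)=0$. Fix $L'\in(0,L)$, and use the construction of Theorem 1 with $L'$ in place of $L$ and with $N$ small.

In quiet phases, set $\eta=0$ and steer $w_r$ to $w_0$. Exactness, (18) and Barbalat's lemma give $e_0\to0$ and $\dot\sigma_0\to0$.

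During an attack, let $G$ start from zero and solve $\dot G=\Pi A_rG+b\Lambda\dot g$. Then $c^TG=\Lambda g$. Up to time $T$, choose
$$
\eta=-G,\qquad w_r=w_0+\dot g+\Delta(t,e_0)-\Delta(t,e_0+G).
$$
By (2) and (17), the solution is $e=e_0+G$, with unchanged full measurement and command. On $(T,\rho T]$, set $\eta=0$ and $\dot w_r=L$.

The attack lasts $O(\sqrt N)$, and $\ddot\sigma$ is bounded near the origin. Hence $e$ and $\dot\sigma$ stay small when $N$ and $\varepsilon$ are small. By (19), $w_r$ is then admissible and $\dot w\ge L'$ on $(T,\rho T]$. Inequality (5) holds with $L'$, while $|n|\le N$. Repeating the attack gives $\gamma\ge(R+3L')/(R-L')$. Let $L'\to L$. ∎

## 8. Example: A mass-spring-damper system with a nonlinear spring

The example in [1] is
$$
\dot x_1=x_2,\qquad\dot x_2=-\tfrac12(x_1+x_1^3+x_2)+1.2(u+d),\qquad d=5\sin(t/2),
$$
with reference $x_{1r}=\sin t$. We impose its limits $U=10$ and $R=5$ on the whole command. Direct substitution gives
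$$
w_r=5\sin(t/2)+\frac1{2.4}\Big(\frac{\sin t+\sin3t}4-\cos t\Big),
$$
so $D=6$ and $L=10/3$ are valid bounds. Then $\rho=5$ and $\gamma^*=9$. The matrix $P$ used in [1] gives $\sigma=e_1/2+e_2$, and therefore $\limsup|e_1|\le2\limsup|\sigma|$.

Consider all disturbances for which $w_r$ obeys these bounds. Theorem 5 gives a local noise gain arbitrarily close to $9$, and no deterministic controller can go below $9$, even with full knowledge of the plant. Without probing, the stated range $1\le\Lambda\le1.4$ gives any local gain above $13$. Doubling the rate limit reduces $\gamma^*$ from $9$ to $3$.

## 9. Remarks on the role of $\beta$

The parameter $\beta$ trades ultimate accuracy against recovery speed. By (6), the guaranteed noise gain approaches $\gamma_{\mathcal I}$ as $\beta\to0$. The recovery speed $\min\{v_0,\sqrt{\beta\varepsilon}\}$ in the proof of Theorem 2 tends to zero at the same time. We have not shown that the infimum in Corollary 1 is attained.

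Corollary 1 also gives a rule for sizing the actuator. For a noise gain $\gamma>1$ in (2) with known $\Lambda$, it is necessary that
$$
R\ge L\,\frac{\gamma+3}{\gamma-1}.
$$
Strict inequality is sufficient, and the surplus determines how large $\beta$ may be.

## 10. Conclusions

For a scalar matched error channel with known input gain, $R>L$ and $U>D$, the optimal noise gain of rate-limited control is $(R+3L)/(R-L)$. The integral action (7) approaches it without knowing the noise level. The input gain difficulty identified in [1] strictly raises this value for deterministic controllers when $R\ne(3+2\sqrt2)L$. A vanishing random probe removes the loss when the disturbance and noise do not depend on the probe.

The extension to nonlinear model reference tracking is local, and its plant-by-plant lower bound covers deterministic controllers only. The exact deterministic optimum for an uncertain gain remains open, as does the one rate ratio excluded from Theorem 3.
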